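# A Short Proof of the Set Packing Guarantee for the Bertsimas–Iancu–Katz Local Search Algorithm

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the $w^2/(2w-1)$ approximation guarantee for the local search algorithm of Bertsimas, Iancu, and Katz. The guarantee concerns unweighted set packing problems with exactly $w\ge 2$ ones in each column, and assumes that different traces are stored separately (an injective function $h$). One averaging step produces an improving exchange that deletes at most two sets, and a direct check shows that the algorithm cannot stop while such an exchange exists. The original statement requires search depth $Q=w^2$ and a first-in, first-out solution list. Our proof covers every $Q\ge 4w-4$, which includes $Q=w^2$, and every order of processing the list.

*Key words:* integer programming; local search; set packing; approximation algorithms

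## 1. Introduction

Bertsimas et al. (2013) proposed a local search algorithm for binary optimization problems

$$
\max\{\mathbf c'\mathbf x:\ \mathbf A\mathbf x\le \mathbf b,\ \mathbf x\in\{0,1\}^n\}, \tag{1}
$$

with integer data and $m$ constraints. The algorithm changes one variable at a time. It summarizes each solution by a *trace*, which records the violated and the loose constraints, and it explores only traces within distance $Q$ of the incumbent's trace. Their main theoretical result (Theorem 2 in their paper) concerns unweighted set packing with sets of size $w\ge2$. It states that, with $Q=w^2$, a first-in, first-out (FIFO) list, and separate storage for different traces, the output is within a factor $w^2/(2w-1)$ of optimal.

The only proof of this result that we know is the original one. It counts the tight constraints of the incumbent, builds an auxiliary solution from a family of one-for-one swaps, and counts tight constraints again. This yields an improving exchange that deletes up to $w$ sets. The exchange is then followed through the FIFO list by an induction on "generations" of solutions.

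The closest earlier work is that of Hurkens and Schrijver (1989). They consider $M$ subsets of an $N$-element set, with each element in at most $w\ge3$ subsets and with every $2r-1$ of the subsets having distinct representatives, and they prove that

$$
\frac MN\le\frac{w(w-1)^r-w}{2(w-1)^r-w}.
$$

For $r=2$ the right side equals $w^2/(2w-1)$. The constant is therefore theirs: it is the guarantee for packings that cannot be improved by deleting at most two sets. Their theorem does not say whether a search that discards solutions with repeated traces finds such improvements, and we do not use it. Better ratios are known for other algorithms. For fixed $w\ge 3$, see Halldórsson (1995), Sviridenko and Ward (2013), Cygan (2013), Fürer and Yu (2014), and the recent $w/4+O(\sqrt w)$ bound of Hajiaghayi and Mittal (2026).

Our contributions, all for unweighted $w$-set packing with $w\ge2$ and separately stored traces, are the following:

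1. We replace the two counts and the auxiliary solution by a single averaging step, which yields an exchange with at most two deletions.
2. We show directly that the algorithm cannot stop while such an exchange exists. Generations and the FIFO rule are not needed.
3. The same proof gives the guarantee for every $Q\ge4w-4$. It also avoids a step of the original argument that is incomplete for $w\ge4$ (see the end of §4).

Several ingredients are borrowed. Classifying optimal sets by how often they meet the incumbent is standard in the papers above (see, e.g., Sviridenko and Ward 2013, §3). Pairing an incumbent set with an optimal set that meets the incumbent in only one element is taken from Lemma 3 of Bertsimas et al. (2013). Our averaging step puts these ideas in the form of a charging argument, a common device in this area (e.g., Berman 2000).

We recall the algorithm in §2 and its running time in §3. The new proof is in §4, and §5 concludes.

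## 2. Algorithm

This section restates the method of Bertsimas et al. (2013).

### 2.1. Notation

We write $\mathbf e$ for the vector of ones and $\mathbf e_j$ for the $j$th unit vector. A *solution* is any $\mathbf x\in\{0,1\}^n$, feasible or not. Two solutions are *adjacent*, or *neighbors*, if they differ in exactly one component. With maxima and minima taken componentwise, let

$$
trace(\mathbf x)=\big[\max(\mathbf A\mathbf x-\mathbf b,\mathbf 0);\ \min(\max(\mathbf b-\mathbf A\mathbf x,\mathbf 0),\mathbf e)\big].
$$

The algorithm keeps a feasible incumbent $\mathbf z$, a solution list $\mathcal{SL}$, and an array $\mathcal{TB}$ of *trace boxes*. A function $h:\{0,1\}^{2m}\to\mathbb N$ assigns a box to each binary trace. Given a positive integer $Q$, a solution $\mathbf y$ is *interesting* if

- (A1) $\mathbf A\mathbf y\le\mathbf b+\mathbf e$, so that its trace is binary;
- (A2) $\|trace(\mathbf y)-trace(\mathbf z)\|_1\le Q$;
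- (A3) $\mathbf c'\mathbf y>\mathcal{TB}[h(trace(\mathbf y))]$.

### 2.2. Algorithm Outline

**Algorithm 1** (input: $\mathbf A,\mathbf b,\mathbf c,Q$, and a feasible $\mathbf z_0$)

(1) Set $\mathbf z\leftarrow\mathbf z_0$, $\mathcal{SL}\leftarrow\{\mathbf z\}$, and all boxes to $-\infty$.
(2) **While** $\mathcal{SL}\ne\varnothing$:
(3) &emsp;Remove a solution $\mathbf x$ from $\mathcal{SL}$.
(4) &emsp;**For each** $\mathbf y$ adjacent to $\mathbf x$:
(5) &emsp;&emsp;**If** $\mathbf y$ is feasible and $\mathbf c'\mathbf y>\mathbf c'\mathbf z$:
(6) &emsp;&emsp;&emsp;set $\mathbf z\leftarrow\mathbf y$, $\mathcal{SL}\leftarrow\{\mathbf y\}$, and all boxes to $-\infty$; go to Step 3.
(7) &emsp;&emsp;**Else if** $\mathbf y$ is interesting:
(8) &emsp;&emsp;&emsp;set $\mathcal{TB}[h(trace(\mathbf y))]\leftarrow\mathbf c'\mathbf y$ and add $\mathbf y$ to $\mathcal{SL}$.
(9) **Return** $\mathbf z$.

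A *phase* begins at Step 1 or Step 6 and lasts until the incumbent changes or the algorithm stops. The orders used in Steps 3 and 4 are arbitrary.

## 3. Running Time

The next section needs only that the algorithm stops. For completeness, we include the running time bound of Bertsimas et al. (2013, Theorem 1), with a condensed form of their argument. We count $O(m)$ operations for access to a box and $O(n)$ for a list operation.

**Theorem 1.** *Let $h$ be injective, and put $B=\sum_{k=0}^Q\binom{2m}{k}$ and $K=\|\mathbf c\|_1+1$. Algorithm 1 stops after $O(K^2Bn\max(m,n))$ operations. For fixed $Q\le2m$ and $\mathbf c\ne\mathbf 0$, this is $O\big(\|\mathbf c\|_1^2\,n\binom{2m}{Q}\max(m,n)\big)$.*

*Proof.* The objective takes at most $K$ values, so there are at most $K$ phases. By (A1) and (A2), a phase uses at most $B$ boxes, and only these need to be reset. By (A3), each box is raised at most $K$ times in a phase. Hence at most $KB+1$ solutions enter the list per phase. Processing one of them takes $O(mn)$ operations to compute $\mathbf A\mathbf x$, and $O(m+n)$ for each of its $n$ neighbors. □

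## 4. Performance Guarantee for Set Packing Problems

Consider the unweighted $w$-set packing problem

$$
Z^*=\max\{\mathbf e'\mathbf x:\ \mathbf A\mathbf x\le\mathbf e,\ \mathbf x\in\{0,1\}^n\}, \tag{2}
$$

where $\mathbf A$ is a binary matrix with exactly $w$ ones in each column.

**Theorem 2.** *Let $w\ge2$, let $Q\ge4w-4$, and let $h$ be injective. For any feasible starting solution and any orders in Steps 3 and 4, Algorithm 1 returns a feasible solution of Problem (2) whose value $Z_H$ satisfies*

$$
Z^*\le\frac{w^2}{2w-1}\,Z_H. \tag{3}
$$

*In particular, (3) holds for $Q=w^2$ and a FIFO list.*

The proof follows two lemmas, for which we need some notation. Let $S_j$ be the set of $w$ rows in which column $j$ has a one. A solution $\mathbf x$ is feasible exactly when the sets $S_j$ with $x_j=1$ are pairwise disjoint. In that case we call their union $C(\mathbf x)$ the *cover* of $\mathbf x$, and $|C(\mathbf x)|=w\,\mathbf e'\mathbf x$.

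Fix a feasible $\mathbf z$, and write $\mathcal I=\{p:z_p=1\}$ and $C=C(\mathbf z)$. A *short exchange* for $\mathbf z$ consists of $k\in\{0,1,2\}$ distinct indices $p_1,\dots,p_k\in\mathcal I$ and pairwise disjoint sets $S_{v_1},\dots,S_{v_k},S_j$ such that

- (E1) for each $i$, the set $S_{v_i}$ contains exactly one row of $C$, and this row lies in $S_{p_i}$;
- (E2) $S_j\cap C\subseteq S_{p_1}\cup\dots\cup S_{p_k}$.

Deleting the $k$ old sets and inserting the $k+1$ new ones gives a larger packing. The first lemma shows that this is possible whenever (3) fails.

**Lemma 1.** *If $w\ge2$ and $\mathbf z$ is feasible with $w^2|\mathcal I|<(2w-1)Z^*$, then $\mathbf z$ has a short exchange.*

*Proof.* Let $\mathcal O$ be the index set of an optimal packing. Call $v\in\mathcal O$ a *candidate* of $p\in\mathcal I$ if $S_v$ contains exactly one row of $C$ and this row lies in $S_p$. For each $p$ that has a candidate, choose one and call it the *mate* of $p$. Different indices $p$ have different mates.

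Give price $0$ to the rows outside $C$, and price the rows of each $S_p$, $p\in\mathcal I$, as follows:

- If $p$ has no mate, every row of $S_p$ costs $w$.
- If $p$ has a mate, the row shared with the mate costs $2w-1$, and the other $w-1$ rows cost $w-1$ each.

In both cases $S_p$ costs $w^2$ in total, because $(2w-1)+(w-1)^2=w^2$. All rows together therefore cost $w^2|\mathcal I|<(2w-1)|\mathcal O|$. The optimal sets are disjoint and prices are nonnegative integers, so some $S_j$ with $j\in\mathcal O$ costs at most $2w-2$. In particular, $j$ is not a mate.

Each row of $C$ costs at least $w-1>0$, so $S_j$ contains at most two rows of $C$. Moreover, every $p\in\mathcal I$ with $S_p\cap S_j\neq\varnothing$ has a mate. Indeed, if $S_j$ contains just one row of $C$, then $j$ is a candidate of $p$. If it contains two, then both cost $w-1$, a price that occurs only in sets with a mate.

Let $p_1,\dots,p_k$, with $k\le2$, be these indices $p$, and let $v_1,\dots,v_k$ be their mates. Then $v_1,\dots,v_k,j$ are distinct members of $\mathcal O$, so their sets are disjoint. Conditions (E1) and (E2) hold by construction. □

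It remains to show that the algorithm does not miss a short exchange, even though it discards solutions whose traces it has already stored. The reason is that whether a set can be inserted depends only on the cover. Only deletions require knowledge of the actual solution, and we make at most two of them.

**Lemma 2.** *Under the hypotheses of Theorem 2, the output $\mathbf z$ of Algorithm 1 has no short exchange.*

*Proof.* Consider the last phase, during which the incumbent is $\mathbf z$. Call a solution *listed* if it belongs to $\mathcal{SL}$ at some time in this phase. Call a set of rows *reached* if it is the cover of a listed feasible solution. We first establish the following rule:

> (R) If $\mathbf y$ is feasible and adjacent to a listed solution, then $|C(\mathbf y)|\le|C|$. If also $|C(\mathbf y)\triangle C|\le Q$, then $C(\mathbf y)$ is reached.

The phase ends with an empty list, so $\mathbf y$ is examined and fails the test in Step 5. This gives the first claim. For the second, note that the trace of $\mathbf y$ is $\mathbf 0$ followed by the indicator vector of the rows outside $C(\mathbf y)$. Thus $\|trace(\mathbf y)-trace(\mathbf z)\|_1=|C(\mathbf y)\triangle C|$, and $\mathbf y$ satisfies (A1) and (A2). Either $\mathbf y$ is listed, or its box was already filled by a listed solution. Since $h$ is injective, that solution has the same trace as $\mathbf y$, so it is feasible and has the same cover. This proves (R).

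Now suppose that $\mathbf z$ has a short exchange, and set

$$
U_0=C\setminus(S_{p_1}\cup\dots\cup S_{p_k}),\qquad U_i=U_{i-1}\cup S_{v_i}\quad(1\le i\le k).
$$

By (E1), (E2), and the disjointness of the new sets, $S_{v_i}$ is disjoint from $U_{i-1}$, and $S_j$ is disjoint from $U_k$. Each $S_{v_i}$ restores one row of $C$ and adds $w-1$ rows outside $C$. Hence

$$
|U_i\triangle C|=kw+i(w-2)\le4w-4\le Q\qquad(0\le i\le k). \tag{4}
$$

*Deletions.* We show that $U_0$ is reached. This is clear for $k=0$, because $\mathbf z$ is listed. Let $k\ge1$. The phase starts by examining the neighbors of $\mathbf z$, with all boxes at $-\infty$. The neighbor $\mathbf z-\mathbf e_{p_1}$ is feasible and lies at trace distance $w\le Q$. No other neighbor of $\mathbf z$ has the same trace, since no other feasible neighbor has cover $C\setminus S_{p_1}$. Therefore $\mathbf z-\mathbf e_{p_1}$ is itself listed, which settles $k=1$. For $k=2$, apply (R) and (4) to its neighbor $\mathbf z-\mathbf e_{p_1}-\mathbf e_{p_2}$.

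*Insertions.* If $\mathbf x$ is feasible and $S_q$ is disjoint from $C(\mathbf x)$, then $x_q=0$, and $\mathbf x+\mathbf e_q$ is a feasible neighbor with cover $C(\mathbf x)\cup S_q$. By (R) and (4), the sets $U_1,\dots,U_k$ are therefore reached in turn. Inserting $S_j$ into a listed solution with cover $U_k$ now gives a feasible neighbor that covers $|U_k|+w=|C|+w$ rows. This contradicts (R). □

The theorem is now immediate.

*Proof of Theorem 2.* The algorithm stops by Theorem 1. Its output has no short exchange by Lemma 2, so it satisfies (3) by Lemma 1. The choice $Q=w^2$ is covered because $w^2-(4w-4)=(w-2)^2\ge0$. □

We close with two remarks. First, for fixed $w$, taking $Q=4w-4$ in place of $Q=w^2$ lowers the factor $B$ in Theorem 1 from order $m^{w^2}$ to order $m^{4w-4}$, with the same guarantee.

Second, limiting the exchange to two deletions is what makes (A2) easy to verify. The last step of the original proof passes through the traces of

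$$
\mathbf z-\sum_{i=1}^w\mathbf e_{p_i}+\mathbf e_j+\sum_{i=1}^t\mathbf e_{v_i},\qquad 0\le t\le w-1,
$$

where the pairs $(p_i,v_i)$ satisfy (E1). When $S_j$ meets $w$ different sets $S_{p_i}$, such a trace lies at distance $w^2-w+t(w-2)$ from the trace of $\mathbf z$. For $t=w-1$ this equals $2(w-1)^2$, which exceeds $Q=w^2$ when $w\ge4$. The corresponding solution then fails (A2) and is not listed, a case the original argument does not address. Inequality (4) removes this difficulty, so the original statement holds for all $w\ge2$.

## 5. Conclusions

The set packing guarantee of Bertsimas et al. (2013) rests on two facts. A packing that misses the ratio $w^2/(2w-1)$ has an improving exchange with at most two deletions, and the algorithm cannot overlook that exchange once $Q\ge4w-4$. Neither fact depends on the order in which the list is processed. Like the original theorem, our result assumes an injective $h$ and does not cover implementations in which different traces share a box.

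## References

Berman, P. 2000. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic J. Comput.* **7**(3) 178–184.

Bertsimas, D., D. A. Iancu, D. Katz. 2013. A new local search algorithm for binary optimization. *INFORMS J. Comput.* **25**(2) 208–221.

Cygan, M. 2013. Improved approximation for 3-dimensional matching via bounded pathwidth local search. *Proc. 54th IEEE Sympos. Foundations Comput. Sci.* arXiv:1304.1424.

Fürer, M., H. Yu. 2014. Approximating the $k$-set packing problem by local improvements. *Proc. Internat. Sympos. Combin. Optim.* arXiv:1307.2262.

Hajiaghayi, M., D. Mittal. 2026. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. Preprint, arXiv:2612.07662.

Halldórsson, M. M. 1995. Approximating discrete collections via local improvements. *Proc. 6th ACM-SIAM Sympos. Discrete Algorithms*, 160–169.

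Hurkens, C. A. J., A. Schrijver. 1989. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM J. Discrete Math.* **2**(1) 68–72.

Sviridenko, M., J. Ward. 2013. Large neighborhood local search for the maximum set packing problem. arXiv:1302.4347.
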